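\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conjecture}{Conjecture}

\let\leq\leqslant
\let\geq\geqslant
\DeclareMathOperator{\dist}{dist}

\title{A short proof for weighted Tron on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In weighted \texttt{Tron}, Alice and Bob alternately grow two disjoint paths in a graph whose non-negative vertex weights have sum $1$. Alice moves first. Hoske, Rollin, Ueckerdt and Walzer proved that the largest lead Bob can force on a finite tree is exactly $1/5$. We give a short, self-contained proof of this theorem. One observation about paths of weight more than $2/5$ replaces the case analysis and the weighted sums of inequalities in the original argument.
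\end{abstract}

\maketitle

\section{Introduction}

Moving first is not always an advantage in a game on a graph, since the second player chooses a position knowing where the opponent is. The game \texttt{Tron}~\cite{B93,BK90} is an example.

An \emph{instance} $(G,w)$ of its weighted version is a finite graph $G$ with non-negative vertex weights $w$ of sum $1$. Alice claims a start vertex, and then Bob claims a different one. From then on they alternate, and a move consists of claiming a free neighbor of the vertex that the same player claimed last. A player without a legal move is skipped, and the game ends when neither can move. Bob's \emph{lead} is the weight of his path minus the weight of Alice's path. He wants it large and she wants it small. The lead under optimal play is the \emph{value} $\Delta(G,w)$.

On general graphs the value can be arbitrarily close to $1$~\cite{M12}. For trees, Hoske, Rollin, Ueckerdt and Walzer determined the worst case.

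\begin{theorem}[\cite{HRUW14}]\label{thm:main}
Every instance $(T,w)$ in which $T$ is a tree has $\Delta(T,w)\leq 1/5$, and equality holds for some such instance.
\end{theorem}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=1cm,y=0.75cm,
  v/.style={circle,draw,fill=white,inner sep=1.5pt,font=\small}]
 \draw (0,-2)--(0,2) (5,-2)--(5,2) (0,0)--(5,0);
 \foreach \n/\h/\wt in {1/2/2,2/1/1,3/0/0,4/-1/0,5/-2/2}{
  \node[v,label=left:{$v_{\n}$}] at (0,\h) {$\wt$};
  \node[v,label=right:{$v'_{\n}$}] at (5,\h) {$\wt$};
 }
 \foreach \n in {1,2,3,4}{\node[v] at (\n,0) {$0$};}
\end{tikzpicture}
\caption{An extremal instance, with weights given in tenths.}
\label{fig:example}
\end{figure}

Section~\ref{sec:proof} contains a simpler proof of Theorem~\ref{thm:main}, which relies on no earlier result about the game. Section~\ref{sec:open} recalls two conjectures.

\subsection*{Related work}

The closest work is the original proof~\cite{HRUW14}, the only earlier one we know of. It divides the tree into eight parts and chooses a start vertex for Alice by a threshold that depends on the weights of six of them. Three lemmas, the last with five subcases, treat Bob's replies. They are applied to both sides of the tree, and the constant $1/5$ comes out of six separate linear combinations of inequalities.

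We take several ideas from that proof: the edge at which the tree is split, the inequalities~\eqref{eq:split}, the path $Q$ with its vertex $d$, and the plan of starting part-way along $Q$ and then either retreating or racing to $d$. What is new is that we work only on the side containing the heavier path, fix the threshold at one fifth of the total weight, and locate all paths that are heavy enough to be of use to Bob (Lemma~\ref{lem:heavy}). Two plays from one start vertex then finish the proof. An extremal tree is displayed in~\cite[Figure~1]{HRUW14}. We verify one for completeness and claim no novelty for it.

For unweighted trees, Bodlaender and Kloks~\cite{BK90} gave fast algorithms, and Miltzow~\cite{M12} showed that Alice can secure at least half as many vertices as Bob. The trade-off between starting near the middle and near the end of a path already appears in~\cite[Example~1]{M12}.

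\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We identify paths and subtrees with their vertex sets, write $w(U)$ for the total weight of a set $U$, and write $\dist(u,v)$ for the number of edges between $u$ and $v$. Once Alice has claimed a vertex $v$ of a tree $T$, Bob is confined to one component of $T-v$. When she has finished a prescribed route she continues arbitrarily, which cannot decrease her total.

For the upper bound, rescale the weights so that $w(T)=5$. Suppose for a contradiction that Bob has a strategy with which he always ends with a lead of more than $1$. In particular, $T$ has at least two vertices. We fix this strategy and let $B(u)$ be Bob's start vertex when Alice starts at $u$. Call a path \emph{heavy} if its weight exceeds $2$. Then
\begin{equation}\label{eq:principle}
 \text{whenever Alice collects at least $1$, Bob's path is heavy.}
\end{equation}

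\subsection{Splitting the tree}

Let each vertex $u$ select the first edge of the path from $u$ to $B(u)$. There are more vertices than edges, so some edge $\ell r$ is selected by both of its ends. Deleting it leaves subtrees $L\ni\ell$ and $R\ni r$ with $B(\ell)\in R$ and $B(r)\in L$.

Let $q_L$ be the maximum weight of a path in $L$, and $p_L$ the maximum weight of a path in $L$ that starts at $\ell$. Define $q_R$ and $p_R$ likewise. Starting at $\ell$, Alice can collect $p_L$ while Bob is confined to $R$, and symmetrically for $r$. Hence
\begin{equation}\label{eq:split}
 q_R>p_L+1 \qquad\text{and}\qquad q_L>p_R+1.
\end{equation}
By symmetry we may assume $q_L\geq q_R$. A path in $L$ is covered by the two paths from $\ell$ to its ends, so $q_L\leq 2p_L$, and similarly $q_R\leq 2p_R$. Now $2p_L\geq q_L\geq q_R>p_L+1$ gives $p_L>1$ and thus $q_R>2$. It follows that
\begin{equation}\label{eq:sizes}
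 p_R>1 \qquad\text{and}\qquad w(L)<3.
\end{equation}

Let $Q$ be a path of weight $q_L$ in $L$, and let $d$ be its vertex closest to $\ell$. We define three \emph{legs}, which lie in different components of $T-d$; see Figure~\ref{fig:legs}. The legs $S_1$ and $S_2$ are the parts of $Q-d$ on the two sides of $d$. Removing either one from $Q$ leaves a part of a path in $L$ that starts at $\ell$, so
\begin{equation}\label{eq:legs}
 w(S_i)\geq q_L-p_L\geq q_R-p_L>1 \qquad (i=1,2).
\end{equation}
The leg $S_3$ runs from $d$ (excluded) to $r$ and continues along a path of weight $p_R$ in $R$. By~\eqref{eq:sizes}, it also weighs more than $1$.

Finally, let $k$ be the largest integer with $1\leq k\leq\dist(d,r)$ for which both \emph{tails}
\[
 H_i=\{v\in S_i : \dist(d,v)\geq k\} \qquad (i=1,2)
\]
have weight at least $1$. It exists because $k=1$ qualifies, by~\eqref{eq:legs}.

\begin{figure}[htb]
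\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.4pt}]
 \draw (-3,1.2)--(0,0)--(-3,-1.2) (0,0)--(5.2,0);
 \draw[line width=2.5pt] (-1.5,0.6)--(-3,1.2) (-1.5,-0.6)--(-3,-1.2);
 \draw[dashed] (0,0) circle (1.616);
 \draw[rounded corners] (2.75,-0.8) rectangle (6,0.8);
 \node[v,label=below:{$d$}] at (0,0) {};
 \node[v,label=below:{$\ell$}] at (2.3,0) {};
 \node[v,label=below:{$r$}] at (3.1,0) {};
 \node[left] at (-3,1.2) {$S_1$};
 \node[left] at (-3,-1.2) {$S_2$};
 \node[right] at (5.2,0) {$S_3$};
 \node at (-2.15,1.25) {$H_1$};
 \node at (-2.15,-1.25) {$H_2$};
 \node at (4.4,1.1) {$R$};
\end{tikzpicture}
\caption{The three legs at $d$. The dashed circle marks distance $k$.}
\label{fig:legs}
\end{figure}

\begin{lemma}\label{lem:heavy}
Every heavy path $P$ lies in $R$ or contains $d$. In both cases, each end of $P$ has distance at least $k$ from $d$.
\end{lemma}

\begin{proof}
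The sets $H_1$, $H_2$ and $R$ lie in different components of $T-d$, and all their vertices have distance at least $k$ from $d$. So it suffices to show that $P$ lies in $R$ or meets two of these sets.

If $P\subseteq L$, then $P$ meets both tails, because $w(L)<3$. Otherwise, unless $P\subseteq R$, it uses the edge $\ell r$. Then $P$ meets $R$ and $w(P\cap R)\leq p_R$. Moreover, the path $P\cap L$ starts at $\ell$ and therefore misses one of $S_1$ and $S_2$, say $S_1$. If $P$ also missed $H_2$, the weight outside $P$ would be at least
\[
 w(S_1)+w(H_2)+\bigl(w(R)-p_R\bigr)
 \overset{\eqref{eq:legs}}{\geq}(q_L-p_L)+1+(q_R-p_R)
 \overset{\eqref{eq:split}}{>}3,
\]
and $P$ would not be heavy. So $P$ meets both $R$ and $H_2$.
\end{proof}

\subsection{Strategies for Alice and Bob}

We choose a start vertex $s$ for Alice on one of the legs, at distance $k$ from $d$. If $k=\dist(d,r)$, let $s=r$. Otherwise, by the maximality of $k$, one of the tails weighs less than $1$ without its vertex at distance $k$ from $d$. Say this tail is $H_1$, and let $s$ be that vertex. Then
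\begin{equation}\label{eq:almostQ}
 \text{if $s\neq r$, the path from $s$ to the far end of $S_2$ weighs more than $q_L-1$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We consider two plays in which Alice starts at $s$. Bob's strategy is fixed, so he starts at $b=B(s)$ in both.

\emph{In the first play, Alice avoids Bob.} She has one route outwards along her own leg, of weight $w(H_1)$ or $p_R$, and a second route through $d$ and along another leg. Both weigh at least $1$, and no component of $T-s$ meets both. So she can complete one of them. By~\eqref{eq:principle} Bob's path is heavy, and Lemma~\ref{lem:heavy} gives $\dist(b,d)\geq k=\dist(s,d)$.

\emph{In the second play, Alice walks to $d$.} Bob cannot stop her: she moves first, and every vertex $v$ on her way satisfies
\[
 \dist(b,v)\geq k-\dist(v,d)=\dist(s,v).
\]
One of the three legs neither contains $s$ nor lies in Bob's component of $T-d$. She follows this leg to its end and collects more than $1$. So Bob's path is heavy again. As it misses $d$, it lies in $R$ by Lemma~\ref{lem:heavy}. In particular $B(s)\in R$, whence $s\neq r$. Thus $s\in S_1$, the leg $S_3$ lies in Bob's component, and the leg that Alice followed is $S_2$. By~\eqref{eq:almostQ} she collects more than $q_L-1$, while Bob collects at most $q_R\leq q_L$. His lead is less than $1$. This contradiction proves the upper bound.

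\medskip
It remains to show that Bob can force a lead of $2$ on the tree of total weight $10$ in Figure~\ref{fig:example}. This tree consists of two paths $v_1\dots v_5$ and $v'_1\dots v'_5$, each with weights $2,1,0,0,2$, and a path with five edges from $v_3$ to $v'_3$ whose vertices have weight $0$.

Suppose Alice starts at a leaf, by symmetry $v_1$ or $v_5$. Bob starts at $v_2$ and claims $v_3$ with his second move, which limits Alice to weight $2$. He then walks to $v'_1$ and collects $4$.

Suppose Alice starts at a vertex $u$ that is not a leaf. As $\dist(v_3,v'_3)=5$, we may assume $\dist(u,v'_3)\geq 3$. Bob starts at $v'_1$, reaches $v'_3$ before Alice can, and claims all of $v'_1\dots v'_5$, collecting $5$. Alice's path contains at most one leaf, so she collects at most $2+1=3$.
\end{proof}

\section{Open Problems}\label{sec:open}

Hoske, Rollin, Ueckerdt and Walzer posed the following two conjectures. The argument above settles neither, since it makes no use of equal weights and relies on single vertices separating the graph.

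\begin{conjecture}[\cite{HRUW14}]
If $T$ is a tree and all vertices have the same weight, then $\Delta(T,w)\leq 1/10$.
\end{conjecture}

\begin{conjecture}[\cite{HRUW14}]
If $(C,w)$ is an instance in which $C$ is a cycle, then $\Delta(C,w)\leq 1/5$.
\end{conjecture}

\end{document}
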